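# DIRECT AND EPIGRAPH NONLINEAR RESCALING IN DISCRETE MINIMAX: AN EXPONENTIAL GAP IN NEWTON STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract** A discrete minimax problem can be given to the Nonlinear Rescaling (NR) method directly or in epigraph form. Polyak, Griva and Sobieszczanski-Sobieski found experimentally that the second way takes almost ten times as many Newton steps. We show that this factor is unbounded, even in exact arithmetic.

Let the functions be strongly convex with bounded Hessians, and let the scaling parameter $\mu$ be small. For every such problem and every transformation with convex derivative, Newton's method with descent steps of size at most one spends $\Omega(\mu^{-1/3})$ steps on the first epigraph minimization. This holds from any start with nonoptimal $x$ at which exactly one constraint is active or violated. The exponent is sharp.

For quadratically extrapolated transformations, the direct minimization with Armijo steps takes $O(\ln(1/\mu))$ steps from any start, provided that the solution is nondegenerate and the optimal value is zero. An example shows that adding a constant to all the functions can reverse the comparison.

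## 1. INTRODUCTION

Best approximation, smallest enclosing balls and worst-case design all call for solving the discrete minimax problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{1\le i\le m}f_i(x).\tag{1}$$

The NR method alternates the minimization of a rescaled Lagrangian with an update of the multipliers $\lambda$ (see [Polyak and Teboulle, 1997]). Given a transformation $\psi$ and a scaling parameter $\mu>0$, the method of [Polyak et al., 2001] minimizes the *direct* Lagrangian

$$\mathcal L(x)=\mu\sum_{i=1}^m\lambda_i\psi\big(f_i(x)/\mu\big).\tag{2}$$

One can also rewrite (1) as $\min\{t: f_i(x)\le t,\ i=1,\dots,m\}$ and minimize the *epigraph* Lagrangian

$$\mathcal E(x,t)=t+\mu\sum_{i=1}^m\lambda_i\psi\big((f_i(x)-t)/\mu\big).\tag{3}$$

A small fixed $\mu$ is attractive because it gives the multipliers a local convergence ratio $O(\mu)$.

On one quadratic problem, [Polyak et al., 2001, Tables 12.6 and 12.8] reports 40 Newton steps for (2) and 358 for (3). The first minimization alone took 20 and 164 steps, respectively. The authors attribute the difference to less stable linear systems. We ask how large the difference can be and what it depends on.

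The order of convergence of such methods near the solution is studied in [Dussault, 2004] and [Griva and Polyak, 2006]. Newton step counts for related multiplier methods appear in [Melman and Polyak, 1996] and [Laude, 2026]. For an arbitrary start, the standard analysis of damped Newton steps [Boyd and Vandenberghe, 2004, Section 9.5] depends polynomially on the condition number. That number can grow like $1/\mu$ for both Lagrangians, so this analysis does not separate them.

Slow progress along curved valleys has been familiar since [Rosenbrock, 1960], and the rejection of good steps because of constraint curvature since [Maratos, 1978]. These are the mechanisms behind our lower bound. The closest rigorous bound we know is that of [Jarre, 2013], for a particular nonconvex valley. The lower bounds of [Cartis et al., 2010] and [Arjevani et al., 2019] also use specially constructed functions.

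Our first contribution is a lower bound that needs no constructed instance. It applies to every problem with strongly convex $f_i$ and bounded Hessians, and to every $\psi$ with convex derivative. From a nonoptimal $x^0$ with exactly one active or violated constraint, damped Newton descent on (3) needs $\Omega(\mu^{-1/3})$ steps to halve the error. For quadratically extrapolated $\psi$ and $t^0=F(x^0)$, exact line search obeys the same bound and the exponent is sharp.

Our second contribution is a global linear rate for Armijo steps on (2) that is *independent of $\mu$*. It holds on the same problems for quadratically extrapolated $\psi$, if the solution is nondegenerate and $F(x^*)=0$. Together the two results give an exponential gap.

Our third contribution limits this advantage. The normalization $F(x^*)=0$ is treated in [Polyak et al., 2001] as harmless. Suppose that the direct method must keep a local ratio $q$ for a whole interval of optimal values. On a two-point Chebyshev center problem, from a specified start and with step sizes at most one, it then needs $\Omega(1/q)$ Newton steps, whatever $\psi$ and $\mu$ are. The epigraph method needs $O(q^{-1/3})$ from the same start.

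Section 2 fixes the assumptions. Sections 3 and 4 treat the two Lagrangians, Section 5 proves sharpness, and Section 6 contains the example. Section 7 lists what remains open.

## 2. PROBLEM FORMULATION AND BASIC ASSUMPTIONS

Throughout, $0<\lambda_i\le1$ and the following holds.

**A1** $f_i\in C^2(\mathbb R^n)$ and $\sigma I\preceq\nabla^2f_i(x)\preceq MI$ for all $i$ and $x$, where $\sigma>0$.

Both test families of [Polyak et al., 2001] satisfy A1. The solution $x^*$ is unique. There is a vector $\lambda^*$ in the unit simplex, supported on the active set, with $\sum\lambda_i^*\nabla f_i(x^*)=0$. For the direct method we add two assumptions.

**A2** The active set is $\{1,\dots,r\}$, $\lambda_i^*>0$ for $i\le r$, and the gradients $\nabla f_i(x^*)$, $i\le r$, have rank $r-1$.

**A3** $F(x^*)=0$.

The rank is printed as $r$ in [Polyak et al., 2001], but the optimality condition makes $r-1$ the largest possible value.

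The class $\Psi$ consists of the functions $\psi\in C^2(-\infty,\tau)$, $0<\tau\le\infty$, such that

$$\psi(0)=0,\quad\psi'(0)=1,\quad\psi'>0,\quad\psi''>0,\quad\psi'(-\infty)=0.$$

We put $\psi=+\infty$ on $[\tau,\infty)$. We use two subclasses.

1. $\Psi_c$ consists of the $\psi\in\Psi$ with convex $\psi'$. It contains the exponential, logarithmic and hyperbolic transformations $e^u-1$, $-\ln(1-u)$ and $u/(1-u)$.

2. $\Psi_Q$ consists of the $\psi\in\Psi_c$ with $\tau=\infty$, bounded $\psi''$, and, for some $C$,

$$\psi'(u)\le\frac{C}{1+|u|},\qquad\psi'(u)\le C(1+|u|)\psi''(u)\qquad(u\le0).\tag{4}$$

*Quadratic extrapolation* replaces $\psi$ beyond a point $u_0\in[0,\tau)$ by its second order Taylor polynomial (see [Ben-Tal and Zibulevsky, 1997]). It turns the three transformations above into members of $\Psi_Q$. With $u_0=0$ it does the same for the log-sigmoid $2\ln\frac{1+e^u}2$.

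For $\psi\in\Psi_c$, convexity of $\psi'$ gives

$$|u|\psi''(u)\le2\psi'(u/2)\qquad(u<0).\tag{5}$$

It also gives $1+\psi''(0)u\le\psi'(u)\le1+u\psi''(u)$ for $u\ge0$. So for each $b\ge0$ there are $c,C>0$ with

$$\psi''(u)\ge c,\qquad c(1+|u|)\le\psi'(u)\le C(1+|u|)\psi''(u)\qquad(-b\le u<\tau).\tag{6}$$

Both Lagrangians have positive definite Hessians. For $\Phi=\mathcal L$ or $\Phi=\mathcal E$ put

$$d=-(\nabla^2\Phi)^{-1}\nabla\Phi,\qquad\nu^2=d^T\nabla^2\Phi\,d=-\nabla\Phi^Td.$$

A Newton step adds $\alpha d$ to the current point. We consider three rules for $\alpha$.

- **Rule A** takes the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ that lowers $\Phi$ by at least $0.33\,\alpha\nu^2$.
- **Rule D** takes any $\alpha\in(0,1]$ that does not increase $\Phi$. It includes rule A.
- **Rule E** minimizes $\Phi$ over all $\alpha>0$.

The algorithm of [Polyak et al., 2001] uses the Armijo rule A. It keeps $\lambda$ and $\mu$ fixed until $\|\nabla\Phi\|\le\delta$. Below, $s$ counts the Newton steps within one minimization, and $\Delta=F(x^0)-F(x^*)$. The positive constants $c,C$ may change from line to line and never depend on $\mu$.

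## 3. NEWTON'S METHOD FOR THE DIRECT LAGRANGIAN

Write $\Gamma(x)=\mathcal L(x)-\min\mathcal L$.

**Theorem 1** *Let A1–A3 hold, let $\psi\in\Psi_Q$, and let $\lambda_i\ge\underline\lambda>0$ for $i\le r$. There are $\theta\in(0,1)$ and $C$, depending only on the $f_i$, $\psi$ and $\underline\lambda$, such that for all $0<\mu\le1$ and all $x^0$ the following hold under rule A or E.*

1. *$\Gamma(x^{s+1})\le(1-\theta)\Gamma(x^s)$ for every $s$.*
2. *If $0<\delta\le1$ and $s\ge C\ln\big((2+\Delta/\mu)/\delta\big)$, then $F(x^s)\le C\mu$ and $\|\nabla\mathcal L(x^s)\|\le\delta$.*

**Proof.** Translate $x^*$ to $0$. Put $a_i=\nabla f_i(0)$ and $g_i=\nabla f_i(x)$, and let $\psi_i',\psi_i''$ be the derivatives of $\psi$ at $f_i(x)/\mu$. Then

$$\nabla^2\mathcal L(x)=\sum_i\lambda_i\big(\psi_i'\nabla^2f_i+\mu^{-1}\psi_i''g_ig_i^T\big).\tag{7}$$

We measure everything on the scale

$$h=h(x)=\mu+\max_{i\le r}f_i(x).$$

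Since $\sum\lambda_i^*f_i(x)\ge\sigma\|x\|^2/2$ and the active $\lambda_i^*$ are positive,

$$\|x\|^2+|f_i(x)|+|a_i^Tx|+\|g_i-a_i\|^2\le Ch\qquad(i\le r).\tag{8}$$

By A2, every linear relation among $a_1,\dots,a_r$ is a multiple of $\lambda^*$. Hence $y\mapsto\|\sum y_ia_i\|+|y_j|$ is a norm on $\mathbb R^r$ for each $j\le r$. Choose $h_0\in(0,1]$ so small that, for $h\le h_0$, the passive $f_i(x)$ stay below a negative constant and

$$\|y\|_1\le C_0\Big(\Big\|\sum_{i\le r}y_ig_i\Big\|+|y_j|\Big)\qquad(y\in\mathbb R^r,\ j\le r).\tag{9}$$

For $i>r$, it follows from (4), (5) and A1 that

$$\psi_i'+\psi_i''\le C\mu\ \text{ if }h\le h_0,\qquad|f_i(x)|+\|g_i\|^2\le Ch\ \text{ if }h\ge h_0.\tag{10}$$

In both cases $F(x)\le Ch$, and so $\psi_i'\le Ch/\mu$ for all $i$. For the largest active function, $\psi_i'\ge ch/\mu$. Therefore

$$c\,\frac h\mu I\preceq\sum_i\lambda_i\psi_i'\nabla^2f_i\preceq C\,\frac h\mu I.\tag{11}$$

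*Step 1: the size of $\Gamma$.* Let $D_i=\mu\psi(f_i(x)/\mu)-\mu\psi(f_i(0)/\mu)$. By convexity,

$$\psi'(f_i(0)/\mu)\,\big(f_i(x)-f_i(0)\big)\le D_i\le\psi_i'\,\big(f_i(x)-f_i(0)\big).$$

If $i\le r$ or $h\ge h_0$, then $|f_i(x)-f_i(0)|\le Ch$. Otherwise this difference is bounded and both slopes are $O(\mu)$. In all cases $-Ch\le D_i\le Ch^2/\mu$. For the largest active function we also have $D_i\ge\psi''(0)(h-\mu)^2/(2\mu)$. Summation gives

$$ch^2/\mu-C\mu\le\mathcal L(x)-\mathcal L(0)\le Ch^2/\mu.$$

Thus $\mathcal L$ has a minimizer $\hat x$, $\Gamma(0)\le C\mu$, and

$$ch^2/\mu\le\Gamma(x)+\mu\le Ch^2/\mu.\tag{12}$$

Fix $K$ so large that $h\ge K\mu$ implies $\Gamma(x)\ge ch^2/\mu$.

*Step 2: a norm adapted to the level set.* Fix $x\ne\hat x$, keep $h=h(x)$, and define

$$U=\{x':\mathcal L(x')\le\mathcal L(x)\},\qquad\|v\|_h^2=\mu^{-1}\Big(h\|v\|^2+\sum_{i\le r}(a_i^Tv)^2\Big).$$

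By (12), $h(x')\le Ch$ on the convex set $U$. Inserting (8), (10) and (11) into (7) yields

$$v^T\nabla^2\mathcal L(x')v\le C\|v\|_h^2\qquad(x'\in U).\tag{13}$$

If $h\le K\mu$, then $|f_i|\le C\mu$ on $U$ for $i\le r$, so $\psi_i''\ge c$ there. In this case (7), (8) and (11) also give

$$v^T\nabla^2\mathcal L(x')v\ge c\|v\|_h^2\qquad(x'\in U).\tag{14}$$

We have $\|x-\hat x\|_h^2\le C\Gamma(x)$. For $h\le K\mu$ this follows from (14). For $h\ge K\mu$, apply (8) at $x$ and at $\hat x$ to get $\|x-\hat x\|_h^2\le Ch^2/\mu\le C\Gamma(x)$.

Convexity, the Cauchy–Schwarz inequality and (13) now give

$$\Gamma(x)\le\nabla\mathcal L(x)^T(x-\hat x)\le C\nu\|x-\hat x\|_h\le C\nu\sqrt{\Gamma(x)}.$$

Hence

$$\Gamma(x)\le C\nu^2.\tag{15}$$

*Step 3: the length of the Newton direction.* We claim that

$$\|d\|_h^2\le C\nu^2.\tag{16}$$

For $h\le K\mu$ this is (14). By (11) we always have $h\|d\|^2/\mu\le C\nu^2$, which settles the case $h\ge h_0$.

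Now let $K\mu\le h\le h_0$. Then $h^2/\mu\le C\nu^2$ by (15). In view of (8), it is enough to prove $|g_i^Td|\le Ch$ for $i\le r$. The weights $\psi_i''$ may be arbitrarily small, so we need a bound independent of them, in the spirit of [Stewart, 1989].

Let $W$ be the matrix (7) without the rank one terms of the active functions, and let $e=\sum_{i>r}\lambda_i\psi_i'g_i$. By (10) and (11), $W$ has bounded condition number and $\|W^{-1}e\|\le C\mu$. Put $d'=d+W^{-1}e$ and $z_i=g_i^Td'$. The Newton system becomes

$$Wd'=-\sum_{i\le r}y_ig_i,\qquad y_i=\frac{\lambda_i\psi_i''}{\mu}(z_i+\beta_i),\qquad\beta_i=\frac{\mu\psi_i'}{\psi_i''}-g_i^TW^{-1}e.$$

By (4), (6) and (8), $\beta=\max_{i\le r}|\beta_i|\le Ch$. Choose $j$ with $|z_j|=Z=\max_{i\le r}|z_i|$. Since $y_i$ has the sign of $z_i+\beta_i$, inequality (9) gives

$$d'^TWd'=-\sum y_iz_i\le\beta\|y\|_1-|y_j|(Z-\beta)\le C_0\beta\|Wd'\|+|y_j|\big((C_0+1)\beta-Z\big).$$

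So either $Z\le(C_0+1)\beta$ or $d'^TWd'\le C_0\beta\|Wd'\|$. The second alternative implies $\|d'\|\le C\beta$. In both cases $Z\le Ch$, and (16) follows.

*Step 4: the decrease.* By (13) and (16), the second derivative of $\alpha\mapsto\mathcal L(x+\alpha d)$ is at most $C_1\nu^2$ while the ray stays in $U$. We may take $C_1\ge1$. The derivative at zero is $-\nu^2$. Hence the ray stays in $U$ up to $\alpha=2/C_1$, and the test of rule A holds for $\alpha\le1/C_1$.

Rule A therefore lowers $\mathcal L$ by at least $c\nu^2$, and so does rule E. With (15) this proves statement 1. It also shows that $\nu^2\le C\Gamma(x)$.

If $\Gamma(x)\le\mu$, then $h\le C\mu$ by (12). Hence $F(x)\le C\mu$, and (13) gives

$$\|\nabla\mathcal L\|^2\le\|\nabla^2\mathcal L\|\,\nu^2\le C\Gamma(x)/\mu.$$

Since $\Gamma(x^0)/\mu\le C(1+\Delta/\mu)^2$, statement 2 follows from statement 1. ∎

## 4. A LOWER BOUND FOR THE EPIGRAPH LAGRANGIAN

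Assumptions A2 and A3 are not needed for the lower bound. Fix $\lambda$ and a start $(x^0,t^0)$ with $x^0\ne x^*$ such that, after renumbering,

$$\max_{i\ge2}f_i(x^0)<t^0\le f_1(x^0).\tag{17}$$

If $\tau<\infty$, we require $t^0=f_1(x^0)$, so that $\mathcal E(x^0,t^0)$ is finite for all $\mu$. For distinct quadratic $f_i$, the natural choice $t^0=F(x^0)$ satisfies (17) for almost every $x^0$.

**Theorem 2** *Let A1 and (17) hold, and let $\psi\in\Psi_c$. There are $c,C,\mu_0>0$, depending only on the $f_i$, $\psi$, $\lambda$ and the start, such that the following hold for $0<\mu\le\mu_0$.*

1. *Under rule D, for all $s\le c/\mu^{1/3}$,*

$$\|x^s-x^0\|\le Cs\mu^{1/3},\qquad F(x^s)-F(x^*)>\Delta/2,\qquad\|\nabla\mathcal E(x^s,t^s)\|\ge c.\tag{18}$$

2. *In statement 1, $\mu^{1/3}$ can be replaced by $\mu^{1/2}$ if $\tau<\infty$, and by $(\mu\ln(1/\mu))^{1/2}$ if $\psi(u)=e^u-1$.*
3. *If $\psi\in\Psi_Q$ and $t^0=F(x^0)$, statement 1 also holds under rule E.*

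We first describe the Newton direction near the start. Write $f=f_1$, $g=\nabla f(x)$ and

$$\Omega_\rho=\{(x,t):\|x-x^0\|\le\rho,\ t\ge t^0-\rho\}.$$

Since $F=f$ near $x^0\ne x^*$, we have $\nabla f(x^0)\ne0$. Choose $\rho>0$ so that $\|g\|\ge\rho$ and $f_i(x)-t\le-\rho$ for $i\ge2$ on $\Omega_{2\rho}$. Decompose

$$\mathcal E=t+\mu\lambda_1\psi(u)+R(x,t),\qquad u=(f(x)-t)/\mu.$$

The function $R$ is convex. By (5) and $\psi'(-\infty)=0$,

$$\|\nabla R\|+\|\nabla^2R\|=o(1)\quad\text{uniformly on }\Omega_{2\rho}\text{ as }\mu\to0.\tag{19}$$

Define $b>0$ by $\psi'(-b)=1/2$. Call a point *regular* if it lies in $\Omega_\rho$ and $-b\le u<\tau$. The start is regular. For the Newton direction $d=(d_x,d_t)$ put

$$\pi=\lambda_1\psi'(u),\qquad z=g^Td_x-d_t,\qquad\hat\pi=\pi+\lambda_1\psi''(u)z/\mu.$$

Let $\ell=\alpha\|d_x\|$ be the length of the step in $x$. A superscript $+$ marks values after the step.

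**Lemma 1** *For small $\mu$, the following hold at every regular point.*

1. *$\frac12\le\hat\pi\le2$, $\ c\le\pi\|d_x\|\le C$, $\ g^Td_x\le-c\|d_x\|$ and $d_t\ge-C\|d_x\|$.*
2. *$|z|\le C\mu\pi$. If $\psi\in\Psi_Q$ and $\pi\ge4$, then $|z|\ge c\mu\pi$.*
3. *Every step with $\alpha>0$ and $\mathcal E^+\le\mathcal E$ satisfies $\mu(\psi(u^+)-\psi(u))\le C\ell$. If also $u^+\ge u$, then*

$$\mu(u^+-u)^2\le C\ell.\tag{20}$$

**Proof.** With $(e_x,e_t)=e=\nabla R+\nabla^2R\,d$, the Newton system reads

$$\pi\nabla^2f\,d_x=-\hat\pi g-e_x,\qquad\hat\pi=1+e_t,\qquad z=\frac{\mu(\hat\pi-\pi)}{\lambda_1\psi''(u)}.\tag{21}$$

At a regular point $\mu|u|\le C$. So (6) gives $\pi\ge c$, $\psi''(u)\ge c$ and $\mu\pi/\psi''(u)\le C$. It follows from (21) that $\|d\|\le C(1+\|e\|)$. By (19), $\|e\|\le o(1)(1+\|d\|)$. Hence $e=o(1)$, and

$$\hat\pi=1+o(1),\qquad d_x=-\pi^{-1}(\nabla^2f)^{-1}(g+o(1)).$$

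This proves the first three claims of statement 1. Statement 2 follows from the formula for $z$.

If $z>0$, then $\pi<2$, so $z\le C\mu$ and $\|d_x\|\ge c$. Thus $z\le C\|d_x\|$ in every case, and $d_t=g^Td_x-z\ge-C\|d_x\|$.

Convexity of $R$ and (19) give $R^+-R\ge-\ell-|t^+-t|$. Since $t^+-t\ge-C\ell$, we obtain $(t^+-t)+(R^+-R)\ge-C\ell$. This proves the first claim of statement 3. Inequality (20) follows because $\psi'>0$ and $\psi''\ge c$ on $[-b,\tau)$. ∎

**Proof of Theorem 2.** Under rule D we show that a step from a regular point satisfies

$$u^+\ge-b,\qquad\ell\le C\mu^{1/3}.\tag{22}$$

Since $t^+-t\ge-C\ell$, the first $c/\mu^{1/3}$ iterates are then regular, and the first inequality in (18) holds. The second follows by reducing $c$. The third holds because $\|\nabla_x\mathcal E\|\ge\pi\|g\|-o(1)$.

*Rule D.* Let $\bar u=u+\alpha z/\mu$. Strong convexity of $f$ gives $u^+\ge\bar u+\sigma\ell^2/(2\mu)$, so $\bar u<\tau$. Since $\psi'$ is convex and $\alpha\le1$,

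$$\lambda_1\psi'(\bar u)\ge(1-\alpha)\pi+\alpha\hat\pi\ge\lambda_1/2.$$

Therefore $\bar u\ge-b$ and

$$u^+\ge-b+\frac{\sigma\ell^2}{2\mu}.\tag{23}$$

So a long step must end at a large violation. It can only begin at a small one, because (6) and Lemma 1 give

$$1+|u|\le C\pi\le C/\|d_x\|\le C/\ell.\tag{24}$$

Write $\ell=A\mu^{1/3}$. If $A$ exceeds a suitable constant, (23) and (24) give $u^+-u\ge\frac14\sigma A^2\mu^{-1/3}$. Then (20) yields $A^4\le CA$. Thus $A$ is bounded, which proves (22) and statement 1.

If $\tau<\infty$, then (23) and $u^+<\tau$ give $\ell\le C\mu^{1/2}$. For the exponential transformation, suppose that $\ell\ge\mu$. Lemma 1 and (24) give $e^{u^+}\le e^u+C\ell/\mu\le C/\mu$. By (23), $\ell^2\le C\mu\ln(1/\mu)$. Using these bounds in (22) proves statement 2.

*Rule E.* We prove (22) together with the invariant

$$0\le u\le B\mu^{-1/3},$$

which holds at the start. The constant $B$ is chosen below. Only constants written $C_B$ depend on it, and $\mu$ is taken small in terms of $B$.

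Let $p(\xi)$ be the value of $f-t$ at $(x,t)+\xi d/\|d_x\|$. Then $\sigma\le p''\le M$, $p(0)=\mu u$ and $p'(0)=z/\|d_x\|$. Since $\psi''$ is bounded, $\pi\le C(1+u)$. Lemma 1 therefore gives

$$|p'(0)|\le C\mu\pi^2\le C_B\mu^{1/3}.$$

Consider any descent step with $\ell\ge4|p'(0)|/\sigma$. It has $\mu(u^+-u)\ge\sigma\ell^2/4$, so $\ell^3\le C\mu$ by (20). Hence the minimum on the ray is attained, at some $\ell\le C_B\mu^{1/3}$, and the new point lies in $\Omega_{2\rho}$.

The derivative of $\mathcal E$ along the ray vanishes there. By (19) and Lemma 1,

$$\pi^+p'(\ell)=-\frac{g^Td_x}{\|d_x\|}+o(1)\in[c,C].$$

Thus $0<p'(\ell)\le C_B\mu^{1/3}$, which forces $\pi^+>1$ and so $u^+>0$. By (6), we also get $p'(\ell)\le C/u^+$. The bounds on $p''$ imply

$$\mu u^+\le\min_{\xi\in\mathbb R}p(\xi)+\frac{p'(\ell)^2}{2\sigma}\le\Big(\mu u-\frac{p'(0)^2}{2M}\Big)+\frac C{(u^+)^2}.$$

If $\pi<4$, the bracket is at most $C\mu$. If $\pi\ge4$, Lemma 1 and (6) give $|p'(0)|\ge c\mu u^2$. The bracket is then at most $\mu u-c\mu^2u^4\le C\mu^{2/3}$.

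In both cases $\mu u^+\le C\mu^{2/3}+C/(u^+)^2$. Hence $u^+\le C_2\mu^{-1/3}$, with $C_2$ independent of $B$. The choice $B=C_2$ closes the induction. ∎

**Corollary 1** *Let A1–A3 hold and $\psi\in\Psi_Q$. Suppose that a single $f_i$ attains the maximum at $x^0\ne x^*$, and put $t^0=F(x^0)$. Fix $\lambda$, rule A or E, and a sufficiently small tolerance $\delta$. As $\mu\to0$, the first multiplier update comes after $O(\ln(1/\mu))$ Newton steps for (2), and needs $\Omega(\mu^{-1/3})$ Newton steps for (3).*

This follows at once from Theorems 1 and 2.

## 5. SHARPNESS OF THE EXPONENT

For $\psi\in\Psi_Q$, the initial speed in Theorem 2 is attained on every problem. For a single function, the cube root also bounds the whole minimization.

**Theorem 3** *Let A1 hold, $\psi\in\Psi_Q$ and $t^0=F(x^0)$. Apply rule A to $\mathcal E$.*

1. *In the setting of Theorem 2 there is $c_1>0$ such that, uniformly for $s\le c/\mu^{1/3}$ as $\mu\to0$,*

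$$c_1s\mu^{1/3}-o(1)\le F(x^0)-F(x^s)\le Cs\mu^{1/3}.$$

2. *Let $m=1$, $\lambda_1=1$, $\mu>0$ and $0<\varepsilon<\Delta$. Then $F(x^s)-F(x^*)\le\varepsilon$ for all*

$$s\ge C\big(1+(\Delta/\mu)^{1/3}+\ln(\Delta/\varepsilon)\big),$$

*where $C$ depends only on $\sigma$, $M$ and $\psi$.*

**Proof.** When $u\ge-b$, we have $\nu^2\ge\sigma\pi\|d_x\|^2+cz^2/\mu$. Along the Newton ray,

$$\mu(u^+-u)=\alpha z+k,\qquad0\le k\le\tfrac12M\alpha^2\|d_x\|^2\le C\alpha^2\nu^2/\pi.$$

Since $\psi''$ is bounded,

$$\mu\lambda_1\big(\psi(u^+)-\psi(u)\big)\le\pi(\alpha z+k)+C(\alpha z+k)^2/\mu.$$

For a step from a regular point that stays in $\Omega_{2\rho}$, the Taylor remainder of $R$ is at most $\alpha^2\|d\|^2\le C\alpha^2\nu^2$. For $m=1$ it is zero everywhere. In either case,

$$\mathcal E^+-\mathcal E\le-\alpha\nu^2+C\alpha^2\nu^2+\frac{C\alpha^4\nu^4}{\mu\pi^2}.$$

So the test of rule A holds for $\alpha\le c\min\{1,(\mu\pi^2/\nu^2)^{1/3}\}$. From a regular point such steps do stay in $\Omega_{2\rho}$, because they have $\ell\le C(\mu\pi\|d_x\|)^{1/3}\le C\mu^{1/3}$. The accepted step therefore satisfies

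$$\mathcal E-\mathcal E^+\ge c\min\{\nu^2,\ \mu^{1/3}(\pi\nu^2)^{2/3}\}.\tag{25}$$

*Statement 1.* Lemma 1 gives $\pi\nu^2\ge c$. For $\pi\ge4$ it gives $\nu^2\ge c(1/\pi+\mu\pi^2)\ge c\mu^{1/3}$. By (25), each step lowers $\mathcal E$ by at least $c_1\mu^{1/3}$.

At regular points $F=f$ and $\mathcal E=f+\mu(\lambda_1\psi(u)-u)+R$. The middle term is zero at the start and is always at least $-C\mu$. The regular points form a bounded set, so $R$ varies by $o(1)$ on it. This proves the lower estimate. The upper one follows from (18).

*Statement 2.* Now $R=0$ and $\hat\pi=1$. If $u\ge0$, then $\psi'(\bar u)\ge(1-\alpha)\pi+\alpha\ge1$, so $u^+\ge0$. Hence $u\ge0$ and $1\le\pi\le C(1+u)$ at every iterate. Put

$$\gamma=\mathcal E-f(x^*)=f(x)-f(x^*)+\mu(\psi(u)-u).$$

The last term lies between $0$ and $C\mu u^2$. By (21) and strong convexity,

$$\nu^2=\frac{g^T(\nabla^2f)^{-1}g}{\pi}+\frac{\mu(\pi-1)^2}{\psi''(u)}\ge c\Big(\frac\gamma\pi+\mu u^2\Big).$$

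Thus $\pi\nu^2\ge c\gamma$. If $u\le1$, then $\nu^2\ge c\gamma$. If $u\ge1$, then $\nu^2\ge c(\gamma/u+\mu u^2)\ge c\mu^{1/3}\gamma^{2/3}$. Now (25) gives

$$\gamma-\gamma^+\ge c\min\{\gamma,\ \mu^{1/3}\gamma^{2/3}\}.$$

Initially $\gamma=\Delta$. While $\gamma\ge\mu$, each step lowers $\gamma^{1/3}$ by at least $c\mu^{1/3}$. After that, $\gamma$ decreases geometrically. ∎

## 6. THE ROLE OF THE OPTIMAL VALUE

Adding a constant to all $f_i$ and to $t^0$ only translates the epigraph iteration. It changes the direct iteration substantially. Consider the Chebyshev center of the points $(\pm1,0)$, written as

$$f_1(x)=\|x\|^2+2x_1+v,\qquad f_2(x)=\|x\|^2-2x_1+v,\qquad x\in\mathbb R^2.\tag{26}$$

Here $x^*=0$, $\lambda^*=(\frac12,\frac12)$ and $F(x^*)=v$. Assumptions A1 and A2 hold.

An exact NR update minimizes the Lagrangian, multiplies each $\lambda_i$ by the corresponding value of $\psi'$, and normalizes the sum to one. Call the result $\hat\lambda$. The *local ratio* is the limit of $\|\hat\lambda-\lambda^*\|/\|\lambda-\lambda^*\|$ as $\lambda\to\lambda^*$ in the simplex.

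**Theorem 4** *Let $a\in\mathbb R$, $\eta>0$ and $0<q<1$. Start Newton's method on (26) from $x^0=(0,\sqrt\eta)$ with $\lambda=(\frac12,\frac12)$.*

1. *Take any $\psi\in\Psi$ and $\mu>0$ with $a+\eta<\mu\tau$. Suppose that the direct method has local ratio at most $q$ for every $v\in[a,a+\eta]$. Then for $v=a$, under rule D, it needs at least $\eta(1-q)/(4q)$ steps to halve $F(x)-F(x^*)$.*
2. *Take $\psi\in\Psi_Q$ and $\mu=2\psi''(0)q/(1-q)$. The epigraph method has local ratio $q$ for every $v$. With $t^0=F(x^0)$ and rule A, it halves $F(x)-F(x^*)$ within $C(1+(\eta/q)^{1/3})$ steps, where $C$ depends only on $\psi$.*

**Proof.** Put $\mu_v=\mu\psi'(v/\mu)/\psi''(v/\mu)$, $\xi=\lambda_1-\lambda_2$ and $\hat\xi=\hat\lambda_1-\hat\lambda_2$. By the implicit function theorem and convexity, the minimizers exist for $\lambda$ near $\lambda^*$ and depend continuously on $\lambda$.

For both methods $\sum\hat\lambda_i\nabla f_i(\hat x)=0$, so $\hat x=(-\hat\xi,0)$. Hence

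$$\frac{1+\hat\xi}{1-\hat\xi}=\frac{1+\xi}{1-\xi}\cdot\frac{\psi'((w-2\hat\xi)/\mu)}{\psi'((w+2\hat\xi)/\mu)}.$$

For the direct method, $w=v+\hat\xi^2\to v$. For the epigraph method, $w=v+\hat\xi^2-\hat t\to0$. Taking logarithms and using the mean value theorem, we find the local ratios

$$\frac{\mu_v}{\mu_v+2}\quad\text{(direct)},\qquad\frac{\mu}{\mu+2\psi''(0)}\quad\text{(epigraph)}.\tag{27}$$

With equal multipliers, both Lagrangians are even in $x_1$. The Newton iterates therefore keep the form $x=(0,y)$ and coincide with those for the single function $y^2+v$. Statement 2 now follows from (27) and Theorem 3.

For the direct method at the level $F=y^2+a$, the Newton direction is

$$d=-\frac y{1+2y^2/\mu_F}.$$

A step with $\alpha\le1$ keeps $F$ in $[a,a+\eta]$ and lowers it by at most $2y|d|\le\mu_F$. By (27) and the hypothesis, $\mu_F\le2q/(1-q)$. The total decrease must reach $\eta/2$, which proves statement 1. ∎

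For example, take the quadratically extrapolated exponential transformation and $\eta=1$. Then $\mu_v=\mu$ for $v\le0$. Theorems 1–4 give the following numbers of Armijo steps to halve the error from this start. Theorems 2 and 3 are applied here to the single function $y^2+v$.

| | $F(x^*)=0$ | $F(x^*)=-1$ |
|---|---|---|
| direct | $O(\ln(1/\mu))$ | at least $1/(2\mu)$ |
| epigraph | $\Theta(\mu^{-1/3})$ | $\Theta(\mu^{-1/3})$ |

## 7. CONCLUDING REMARKS

The gap in Corollary 1 arises with exactly solved linear systems. Its cause is the descent requirement on the curved boundary of the epigraph. To see this, take $m=1$, $\lambda_1=1$, $f=\|x\|^2$, $t^0=f(x^0)$, and $\psi$ quadratic on $[0,\infty)$. By (21), two full Newton steps reach the solution. For small $\mu$ the first of them increases $\mathcal E$, so all three step rules reject it.

In the experiment quoted in Section 1, the initial gap is about $5.5\cdot10^4$ and $\mu=0.1$. Their quotient has cube root about 82 and logarithm about 13, against the observed 164 and 20 steps. This agreement is only suggestive, since our constants depend on the problem and the transformation used there is not specified.

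Three questions remain open.

First, we proved the upper bound $O(\mu^{-1/3})$ for a complete epigraph minimization only when it reduces to a single function. The cost of crossing the ridges of $F$ is not known to us.

Second, Theorems 1–3 do not cover the log-sigmoid transformation without extrapolation, whose derivative is not convex.

Third, our lower bounds concern one minimization with fixed $\mu$ and $\lambda$. They do not apply to methods that reduce $\mu$ gradually, update $\lambda$ early, or shift the $f_i$ by a running estimate of the optimal value, as in [Morrison, 1968]. It would be useful to know whether such an estimate can retain the bound of Theorem 1 without A3.
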